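\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\allowdisplaybreaks

\begin{document}
\title{On Elementary Proofs for Uniform Inference\\ about the Tail Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Sasaki and Wang on uniform confidence intervals for the tail index.
First, we derive their lower bound on expected length from an exact formula for a Kullback--Leibler divergence, without any asymptotic expansion.
Second, we derive their uniform approximation of Hill's estimator from Donsker's theorem and one pathwise inequality, without a weighted approximation of the tail quantile process or a functional delta method.
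Read literally, both original statements fail because the local parameter is unbounded. We prove them in the forms that the original arguments address, somewhat strengthened, and show that amendments are unavoidable.
\end{abstract}

\section{Introduction}

Consider inference about the tail index $\xi>0$ of a distribution function (d.f.) $F$ whose density $f$ obeys the von Mises condition
\[
\frac{1-F(x)}{xf(x)}\rightarrow\xi\qquad\text{as }x\rightarrow\infty .
\]
The estimator of \citet{hill} is biased when the tail is not exactly Pareto. A confidence interval (CI) that is valid over a non-parametric family of tails has to allow for this bias.

\citet{drees} studies minimax estimation and fixed-length CIs in local families around a Pareto law, and \citet{ck} construct adaptive CIs.
In the setting of Drees, \citet{sw}, henceforth SW, present two main theorems.\footnote{All references to the statements and proofs of SW are to the version of October 2022. We make no claim about the wording of the 2024 journal version.}
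One bounds the expected length of a uniformly valid CI from below by a modulus of continuity. The other gives the limit of Hill's estimator uniformly in the threshold and the distribution.
More recently, \citet{zhou} obtains a related length bound for a class of densities, and a coupling for tails whose second-order term is a power.
This paper simplifies the proofs of both theorems of SW.

For the first theorem, SW start from the quadratic mean expansion in \citet[Proposition 2.1]{drees} and use two further lemmas to approximate a Hellinger distance.
We need none of these results. Replacing a perturbation $h$ by $|h|$ keeps it in the family, preserves its norm, and can only increase its effect on the target. For a nonnegative perturbation, the Kullback--Leibler divergence is an explicit integral, and the inequality $x-\log(1+x)\le x^2/2$ bounds it at every sample size.
The divergence calculation is the change of variables familiar from the transportation inequalities of \citet{talagrand}. The last step, integrating coverage probabilities along a segment, comes from \citet{pratt} and \citet{low}, and is also used by SW and Zhou.

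For the second theorem, SW combine a total variation approximation of upper order statistics, a weighted strong approximation of the tail quantile process taken from \citet{drees}, and Hadamard differentiability of the Hill functional.
We start instead from the exact splitting of Hill's estimator into an average of exponential variables and a remainder. This splitting is classical; see \citet{mason}, \citet{bt}, and \citet{lst}. The last two papers use it for concentration and error bounds.
Here the remainder is of the same order as the noise, so its limit must be identified for all perturbations at once. We write it as an integral of the tail empirical d.f., another standard device \citep{resnick}, and compare it with its limit path by path. The only probabilistic input to this comparison is Chebyshev's inequality.

\medskip
{\bf Organization:}
Section \ref{sec:setup} fixes the model.
Sections \ref{sec:lower} and \ref{sec:hill} state the two theorems and relate them to the statements of SW.
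Section \ref{sec:summary} concludes.
Appendix \ref{app:proofs} contains the proofs, and Appendix \ref{app:literal} contains counterexamples to the literal statements.

\section{Setup and Definitions}\label{sec:setup}

\subsection{The Local Family}

Fix $\xi_0,A,\rho>0$ and $\beta\in(0,1)$. Fix also a positive sequence $t_n\to0$ such that $d_n=At_n^\rho$ satisfies
\begin{equation}\label{eq:rate}
nt_nd_n^2\rightarrow1 .
\end{equation}
Let $\mathcal H=\mathcal H(A,\rho)$ consist of the bounded measurable functions $h$ on $[0,\infty)$ with
\[
|h(s)-h(0)|\le As^\rho\qquad\text{for all }s>0 .
\]
For $h\in\mathcal H$ and $u\in(0,1]$, set
\begin{equation}\label{eq:model}
F_{n,h}^{-1}(1-u)=\exp\left(\int_u^1\frac{a(v)}{v}\,dv\right),
\qquad a(v)=\xi_0+d_nh(v/t_n).
\end{equation}
This is a quantile function exactly when $a\ge0$ almost everywhere on $(0,1]$. Write $\mathcal H_n$ for the set of such $h$; it contains every nonnegative $h\in\mathcal H$.
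The tail index of $F_{n,h}$ is $\xi_{n,h}=\xi_0+d_nh(0)$, and $h=0$ gives the Pareto law $F_0$ with index $\xi_0$.
Let $\mathbb P_{n,h}$ be the law of a random sample $Y_1,\dots,Y_n$ from $F_{n,h}$, and $\mathbb E_{n,h}$ the corresponding expectation.
We put $\|h\|^2=\int_0^\infty h(s)^2ds$, the norm that governs the Hellinger distance in Lemma 2 of SW.

\subsection{Hill's Estimator}

With $Y_{n:1}\le\dots\le Y_{n:n}$ denoting the ordered sample, let
\[
\hat\xi(n,k)=\frac1k\sum_{j=1}^k\log\frac{Y_{n:n-j+1}}{Y_{n:n-k}} .
\]
A non-integer $k$ may be rounded either up or down. The population counterpart at level $r\in(0,1]$, which SW write as $T_r(F_{n,h}^{-1})$, is
\[
\theta_r(h)=\frac1r\int_0^r\log\frac{F_{n,h}^{-1}(1-u)}{F_{n,h}^{-1}(1-r)}\,du .
\]
We also put $\theta_0(h)=\xi_{n,h}$. For integrable $\phi$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_0^r\int_s^r\frac{\phi(v)}{v}\,dv\,ds=\int_0^r\phi(v)\,dv ,
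\end{equation}
and therefore
\begin{equation}\label{eq:theta}
\theta_r(h)=\xi_0+\frac{d_n}{r}\int_0^rh(v/t_n)\,dv ,\qquad r\in(0,1].
\end{equation}

\section{Impossibility}\label{sec:lower}

A CI $H=H(Y_1,\dots,Y_n)$ is an interval with measurable endpoints, and $\mu(H)$ denotes its length. For $\mathcal K\subset\mathcal H$ and $r\in[0,1]$, the modulus of continuity is
\[
\omega_r(\mathcal K,n)=\sup_{h\in\mathcal K}|\theta_r(h)-\xi_0| .
\]
Given $\varepsilon>0$, we consider the two classes
\[
\mathcal K_\varepsilon=\{h\in\mathcal H:\|h\|\le\varepsilon\}
\qquad\text{and}\qquad
\mathcal K^0_\varepsilon=\{h\in\mathcal K_\varepsilon:h(0)=0\}.
\]

\begin{theorem}[Impossibility]\label{thm:lower}
Let $\varepsilon>0$, $r\in[0,1]$, and $\mathcal K\in\{\mathcal K_\varepsilon,\mathcal K_\varepsilon^0\}$. Put
\[
c=\frac{\varepsilon}{\sqrt2\,\xi_0},\qquad C=\int_0^1\min\{1-\beta,c\lambda\}\,d\lambda ,
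\]
so that $1-\beta-C>0$. Let $n$ satisfy $nt_nd_n^2\le2$, as all large $n$ do.
If $\mathbb P_{n,h}(\theta_r(h)\in H)\ge1-\beta$ for every $h\in\mathcal K\cap\mathcal H_n$, then
\begin{equation}\label{eq:lower}
\mathbb E_{n,0}[\mu(H)]\ge(1-\beta-C)\,\omega_r(\mathcal K,n).
\end{equation}
\end{theorem}

Theorem 1 of SW is printed with the constraint $\|h-h(0)\|\le\varepsilon$. That constraint admits every constant function and makes the modulus infinite, and the resulting assertion is false (Appendix \ref{app:literal}). Theorem \ref{thm:lower} covers both natural repairs.
The case $\mathcal K=\mathcal K_\varepsilon$ is the statement addressed by their proof, which works with $\|h\|\le\varepsilon$ and with coverage of $\theta_r(h)$.
The case $\mathcal K=\mathcal K^0_\varepsilon$ applies when coverage holds on their printed class, and its modulus is the worst-case bias on that class:
\[
\omega_r(\mathcal K_\varepsilon^0,n)=\sup\{|\theta_r(h)-\xi_{n,h}|:h\in\mathcal H,\ \|h-h(0)\|\le\varepsilon\}.
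\]

The case $r=0$ treats CIs for the tail index itself. Let $h_b(s)=(b-As^\rho)_+$, and choose $b>0$ with $\|h_b\|=\varepsilon$. Since $h_b\in\mathcal K_\varepsilon$ and every $h\in\mathcal H$ satisfies $|h|\ge h_{|h(0)|}$, we have $\omega_0(\mathcal K_\varepsilon,n)=bd_n$, which is of order $n^{-\rho/(2\rho+1)}$.
For fixed $r>0$, the Cauchy--Schwarz inequality gives $\omega_r(\mathcal K_\varepsilon,n)\le\varepsilon d_n\sqrt{t_n/r}=o(d_n)$. For large $n$, the bound \eqref{eq:lower} on $\mathcal K_\varepsilon$ therefore also holds if $H$ is required to cover $\xi_{n,h}$ instead of $\theta_r(h)$.

Nothing is lost in the constant. At the fixed level $\beta$, it depends only on $\varepsilon/\xi_0$, and at every level $C\le\sqrt x$, where $x=\varepsilon^2/(8\xi_0^2)$.
The proof of SW leads to $(2-2e^{-x})^{1/2}$ in place of $C$. That value gives a positive bound only if $x<\log2$, in which case it is at least $\sqrt x$. Our bound is positive for every $\varepsilon$.

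\section{Uniform Asymptotic Distribution}\label{sec:hill}

Fix $\underline r\in(0,1]$. We use $r\overline k_n$ upper order statistics, $r\in[\underline r,1]$, where the integers $\overline k_n$ grow at the rate required by SW.

\begin{condition}\label{cond:k}
$A^{1/(2\rho+1)}\,\overline k_n^{1/2}\,n^{-\rho/(2\rho+1)}\rightarrow1$.
\end{condition}

By \eqref{eq:rate}, $d_n\sim A^{1/(2\rho+1)}n^{-\rho/(2\rho+1)}$. The condition thus says that
\begin{equation}\label{eq:k}
d_n\overline k_n^{1/2}\rightarrow1,\qquad\text{or equivalently}\qquad \overline k_n/(nt_n)\rightarrow1 .
\end{equation}
For a standard Wiener process $W$, define the noise and the bias by
\begin{align*}
\mathbb G(r)&=\frac1r\int_0^r\left(\frac{W(s)}s-\frac{W(r)}r\right)ds,\\
\mathbb B(r;h)&=\frac1r\int_0^r\int_s^r\frac{h(v)-h(0)}{v}\,dv\,ds=\frac1r\int_0^r\bigl(h(s)-h(0)\bigr)\,ds .
\end{align*}
The last equality is \eqref{eq:fubini}, and it shows that $|\mathbb B(r;h)|\le A/(1+\rho)$.

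\begin{theorem}[Uniform Asymptotic Distribution]\label{thm:hill}
Let Condition \ref{cond:k} hold. The ordered samples from all $F_{n,h}$, $h\in\mathcal H_n$, can be realized on one probability space together with $W$ so that, for all large $n$, all $r\in[\underline r,1]$ and all $h\in\mathcal H_n$,
\begin{equation}\label{eq:strong}
\left|\overline k_n^{1/2}\bigl(\hat\xi(n,r\overline k_n)-\xi_{n,h}\bigr)-\xi_{n,h}\mathbb G(r)-\mathbb B(r;h)\right|\le(1+\xi_{n,h})R_n .
\end{equation}
Here the random variables $R_n\in[0,\infty]$ depend on neither $r$ nor $h$, and tend to zero in probability. In particular, for any sequence $\delta_n\to0$,
\begin{equation}\label{eq:sw}
\overline k_n^{1/2}\bigl(\hat\xi(n,r\overline k_n)-\xi_{n,h}\bigr)=\xi_0\mathbb G(r)+\mathbb B(r;h)+o_{\mathbb P}(1)
\end{equation}
uniformly over $r\in[\underline r,1]$ and $h\in\mathcal H_n$ with $|\xi_{n,h}-\xi_0|\le\delta_n$.
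\end{theorem}

Equation \eqref{eq:sw} is Theorem 2 of SW, with the normalization $\overline k_n^{1/2}$ of their proof in place of the misprint $\overline k_n$.
Their setup describes tail indices that converge to $\xi_0$, but the definition of $\mathcal H$ does not enforce this uniformly. Any common bound on $|h(0)|$ does. Appendix \ref{app:literal} shows that \eqref{eq:sw} cannot hold unless $\xi_{n,h}\to\xi_0$, whereas \eqref{eq:strong} needs no such restriction.

The honest CI of SW follows. Choose $q$ with $\mathbb P(\sup_{r\in[\underline r,1]}\sqrt r\,|\mathbb G(r)|\ge q)\le\beta$, and abbreviate $\hat\xi=\hat\xi(n,r\overline k_n)$. By \eqref{eq:sw}, $\hat\xi=\xi_0+o_{\mathbb P}(1)$. Together with \eqref{eq:sw} and the bound on $\mathbb B$, this shows that the intervals
\[
\hat\xi\pm\frac{q\hat\xi+A/(1+\rho)}{(r\overline k_n)^{1/2}},\qquad r\in[\underline r,1],
\]
cover $\xi_{n,h}$ simultaneously with probability at least $1-\beta-o(1)$, uniformly over the same $h$.

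\section{Summary}\label{sec:summary}

The logarithm of the quantile function \eqref{eq:model} is affine in the perturbation, and both proofs exploit this. It makes the divergence from the Pareto law explicit, which gives the length bound. It also makes Hill's estimator affine in the perturbation, so that no linearization is needed and one inequality controls the bias over the whole family.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

Write $\mathrm{KL}(P,Q)=\int\log(dP/dQ)\,dP$. We use one outside result, Pinsker's inequality \citep[Lemma 2.5]{tsybakov}. For $n$-fold products it reads $|P^n(E)-Q^n(E)|\le\sqrt{n\,\mathrm{KL}(P,Q)/2}$ for every event $E$.

\medskip
\begin{proof}
If $h\in\mathcal K$, then $|h|\in\mathcal K$, because $\bigl||h(s)|-|h(0)|\bigr|\le|h(s)-h(0)|$. Moreover, $\theta_r(|h|)-\xi_0\ge|\theta_r(h)-\xi_0|$ by \eqref{eq:theta}, or by definition if $r=0$. The supremum defining $\omega_r(\mathcal K,n)$ may thus be restricted to $h\ge0$. Fix such an $h\in\mathcal K$.

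Under $F_{n,h}$, the variable $\log Y_1$ has the law of $L(U)$, where $U$ is uniform on $(0,1)$ and $L(u)=\int_u^1a(v)v^{-1}dv$. Since $a$ is bounded and $a\ge\xi_0$, the map $L$ is a locally bi-Lipschitz bijection from $(0,1]$ to $[0,\infty)$. Hence the density of $\log Y_1$ at $L(u)$ is $u/a(u)$ for almost every $u$. Under $F_0$, the density at that point is $e^{-L(u)/\xi_0}/\xi_0$. Now $\int_0^1\log u\,du=-1$, and $\int_0^1L=\int_0^1a$ by \eqref{eq:fubini}. Therefore
\begin{align*}
\mathrm{KL}(F_{n,h},F_0)
&=\int_0^1\left(\log u-\log\frac{a(u)}{\xi_0}+\frac{L(u)}{\xi_0}\right)du\\
&=\int_0^1\left(\frac{a(u)}{\xi_0}-1-\log\frac{a(u)}{\xi_0}\right)du
\le\frac{t_nd_n^2\|h\|^2}{2\xi_0^2},
\end{align*}
where we used $x-\log(1+x)\le x^2/2$ at $x=d_nh(u/t_n)/\xi_0\ge0$.

Put $D=\theta_r(h)-\xi_0\ge0$. For $\lambda\in[0,1]$, we have $\lambda h\in\mathcal K\cap\mathcal H_n$ and $\theta_r(\lambda h)=\xi_0+\lambda D$. By Pinsker's inequality and the last display applied to $\lambda h$, the measures $\mathbb P_{n,\lambda h}$ and $\mathbb P_{n,0}$ differ by at most $c\lambda$ on every event. The coverage assumption then gives $\mathbb P_{n,0}(\xi_0+\lambda D\in H)\ge(1-\beta-c\lambda)_+$, whence
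\[
\mathbb E_{n,0}[\mu(H)]=\int_{\mathbb R}\mathbb P_{n,0}(y\in H)\,dy
\ge D\int_0^1(1-\beta-c\lambda)_+\,d\lambda=(1-\beta-C)D .
\]
Taking the supremum over $h$ proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hill}}

We use three textbook facts.
\begin{itemize}
\item[(a)] If $U_1<\dots<U_n$ are uniform order statistics and $U_{n+1}=1$, then $Z_j=j\log(U_{j+1}/U_j)$, $1\le j\le n$, are independent standard exponential variables \citep{renyi}.
\item[(b)] For i.i.d.\ $X_j$ with mean zero and variance one, the linear interpolation of $k/m\mapsto m^{-1/2}\sum_{j\le k}X_j$ converges in law in $C[0,1]$ to a standard Wiener process as $m\to\infty$ \citep[Donsker's theorem;][Theorem 8.2]{billingsley}.
\item[(c)] A sequence converging in law in $C[0,1]$ has a version that converges almost surely \citep[Skorokhod's representation;][Theorem 6.7]{billingsley}.
\end{itemize}
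Fact (c) serves only to put the limit on the same space as the data.

\medskip
\begin{proof}
Write $m=\overline k_n$ and $g=h-h(0)$, and let $k\le m$ be the rounded value of $rm$. Take $n$ so large that $\underline rm\ge1$, $m<n$ and $2t_n\le1$. Realize the ordered samples as $Y_{n:n-j+1}=F_{n,h}^{-1}(1-U_j)$, with the same $U_j$ for all $h$. Let $V_n$ be the interpolation in (b) for $X_j=Z_j-1$, and let
\[
M(s)=m^{-1}\#\{j\le n:U_j\le t_ns\}.
\]

First, we split the estimator. By \eqref{eq:model},
\[
k\,\hat\xi(n,k)=\sum_{j=1}^k\int_{U_j/t_n}^{U_{k+1}/t_n}\frac{\xi_{n,h}+d_ng(s)}{s}\,ds .
\]
The constant $\xi_{n,h}$ is multiplied by $\sum_{j\le k}\log(U_{k+1}/U_j)=\sum_{j\le k}Z_j$. The number of intervals $[U_j/t_n,U_{k+1}/t_n)$, $j\le k$, that contain $s$ is $mM(s)1\{M(s)\le k/m\}$. Hence
\begin{equation}\label{eq:split}
\sqrt m\,\bigl(\hat\xi(n,k)-\xi_{n,h}\bigr)=\frac mk\Bigl(\xi_{n,h}V_n(k/m)+d_n\sqrt m\,J\Bigr),
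\end{equation}
where
\[
J=\int_0^\infty\frac{g(s)}s\,M(s)\,1\{M(s)\le k/m\}\,ds .
\]

Second, we compare $J$ with $r\mathbb B(r;h)=\int_0^\infty\frac{g(s)}s\,s\,1\{s\le r\}\,ds$. Put
\[
\Delta_n=m^{-1}+\sup_{0\le s\le2}|M(s)-s| .
\]
For fixed $s\le2$, the count $mM(s)$ is binomial with parameters $n$ and $t_ns$, so $M(s)\to s$ in probability by \eqref{eq:k} and Chebyshev's inequality. As $M$ is monotone, the supremum in $\Delta_n$ exceeds the maximum over the grid $\{0,1/l,\dots,2\}$ by at most $1/l$, for each integer $l\ge1$. Thus $\Delta_n\to0$ in probability.

Suppose that $\Delta_n<1$. Then $M(2)>1$, so both integrands vanish for $s\ge2$. For $s<2$, the numbers $M(s)-k/m$ and $s-r$ differ by at most $\Delta_n$, so they have the same sign unless $|s-r|\le\Delta_n$. Consequently
\[
\bigl|M(s)1\{M(s)\le k/m\}-s1\{s\le r\}\bigr|\le\Delta_n+s\,1\{|s-r|\le\Delta_n\}.
\]
Multiplying by $|g(s)|/s\le As^{\rho-1}$ and integrating over $(0,2)$ yields
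\begin{equation}\label{eq:bias}
|J-r\mathbb B(r;h)|\le K\Delta_n,\qquad K=2^\rho A(\rho^{-1}+2),
\end{equation}
for all $r$ and $h$ at once.

Third, we pass to the limit. By (a)--(c), we may suppose that $V_n\to V$ uniformly on $[0,1]$ almost surely, where $V$ is a standard Wiener process. The samples are recovered on this space by reading $Z_1,\dots,Z_m$ off $V_n$, adjoining independent standard exponentials $Z_{m+1},\dots,Z_n$, and setting $U_j=\exp(-\sum_{i=j}^nZ_i/i)$.
Let $\gamma_n(r)=d_nm^{3/2}/k$, and define
\[
R_n=\sup_{r\in[\underline r,1]}\left\{\left|\frac{V_n(k/m)}{k/m}-\frac{V(r)}r\right|+\gamma_n(r)K\Delta_n+A\,|r\gamma_n(r)-1|\right\}
\]
if $\Delta_n<1$, and $R_n=\infty$ otherwise. Since $V$ is continuous, and $k/m\to r$ and $\gamma_n(r)\to1/r$ uniformly on $[\underline r,1]$, we have $R_n\to0$ in probability. Now \eqref{eq:split}, \eqref{eq:bias} and $|\mathbb B|\le A$ give \eqref{eq:strong} with $V(r)/r$ in place of $\mathbb G(r)$.

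Finally, we write $V(r)/r$ in the form used by SW, by a classical transformation \citep[cf.][]{deheuvels}. Take a standard normal $\zeta$ independent of $V$, and set
\[
W(s)=s\left(\zeta+\int_s^1\frac{dV(u)}u\right),\qquad W(0)=0 .
\]
This centered Gaussian process has covariance $st/\max\{s,t\}=\min\{s,t\}$, so it is a standard Wiener process on $[0,1]$. Integration by parts gives
\[
\frac{W(s)}s-\frac{W(r)}r=\frac{V(r)}r-\frac{V(s)}s+\int_s^r\frac{V(u)}{u^2}\,du .
\]
Integrate over $s\in(0,r)$. The last two terms cancel by \eqref{eq:fubini} with $\phi(u)=V(u)/u$, which is almost surely integrable because $\mathbb E|V(u)|\le\sqrt u$. Thus $\mathbb G(r)=V(r)/r$, and \eqref{eq:strong} is proved.
The error in \eqref{eq:sw} is then at most $(1+\xi_0+\delta_n)R_n+\delta_n\sup_{r\in[\underline r,1]}|\mathbb G(r)|$, which tends to zero in probability.
\end{proof}

\section{Counterexamples to the Literal Statements}\label{app:literal}

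This appendix is not used in the proofs.

\paragraph{The modulus.}
Whatever the norm, the class $\{h\in\mathcal H:\|h-h(0)\|\le\varepsilon\}$ contains each constant $h\equiv b>0$, for which $\theta_r(h)-\xi_0=d_nb$. The modulus printed in SW is therefore infinite, and their Theorem 1 would force every uniformly valid CI to have infinite expected length under $F_0$.

If the target of coverage is the fixed number $\xi_0$, then $H=\{\xi_0\}$ refutes this. If the target is $\theta_r(h)$ for some $r\in[0,1]$, which includes the tail index, take
\[
H=[0,\ 2A^2+\beta^{-1}\log Y_1].
\]
For $h\in\mathcal H_n$ and $v\le1$, we have $|a(v)-\xi_{n,h}|\le A^2v^\rho\le A^2$, and so $a(v)\ge\theta_r(h)-2A^2$. Writing $Y_1=F_{n,h}^{-1}(1-U)$ with $U$ uniform, we obtain
\[
\log Y_1\ge(\theta_r(h)-2A^2)_+\log(1/U).
\]
Hence $\theta_r(h)\in H$ whenever $\log(1/U)\ge\beta$, an event of probability $e^{-\beta}\ge1-\beta$. This CI is valid on all of $\mathcal H_n$, yet $\mathbb E_{n,0}[\mu(H)]=2A^2+\xi_0/\beta$ is finite.

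\paragraph{The range of uniformity.}
Suppose that $h_n\in\mathcal H_n$ and $\xi_{n,h_n}\not\to\xi_0$. An example is $h_n\equiv\xi_0/d_n$, which gives the Pareto law with index $2\xi_0$. Along a subsequence, $\xi_{n,h_n}\to\xi\in[0,\infty]$ with $\xi\ne\xi_0$. By \eqref{eq:strong}, along that subsequence
\[
\overline k_n^{1/2}\bigl(\hat\xi(n,\overline k_n)-\xi_{n,h_n}\bigr)-\mathbb B(1;h_n)
\]
converges in law to $N(0,\xi^2)$ if $\xi<\infty$, and is not tight if $\xi=\infty$. Equation \eqref{eq:sw} would require the limit $N(0,\xi_0^2)$. Theorem \ref{thm:hill} thus establishes \eqref{eq:sw} on every sequence of subclasses of $\mathcal H_n$ on which it is true.

\end{document}
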